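# Singular Zubov Functions: An Exact Linear Criterion for Nonlinear Stabilization and its Learning from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman operator of a stable system is contractive in a suitably weighted supremum norm, and this has been used to learn Lyapunov and Zubov functions when the weight is known. This paper treats the synthesis problem, in which neither the weight nor the feedback is given. We prove that a control-affine system with uncertain drift is asymptotically controllable on a prescribed open set *if and only if* the reciprocal of a smooth weight satisfies a *linear* inequality for the Koopman generator of the system driven by white-noise inputs. The noise intensity can be fixed arbitrarily in advance. Every solution gives an explicit time-invariant feedback, smooth away from the origin, which together with the noise makes the closed-loop Koopman operator contractive. If the noise is small enough, a stabilizing feedback can also be chosen within convex input constraints. No rank condition, Brockett condition, or restriction on the topology of the domain is needed. As consequences, convex programs exhaust the largest achievable domain of attraction from inside, and design from kernel error bounds is convex with no conservatism beyond that of the bounds.

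## I. Introduction

The Koopman operator turns a nonlinear system into a linear one on a function space, and a main hope attached to it is that stability analysis and feedback design become linear problems too. For analysis, Tang [1] observed that a *weighting function* $w$ that decays exponentially along the dynamics makes the Koopman operator contractive in the norm $\sup|h|/w$. He used this to estimate Lyapunov functions and, through the Zubov–Koopman operator of [2], domains of attraction (DoA). The approach was developed further in [3]–[5]. The design of a control law with a specified Lyapunov function or DoA was left open in [1]. Existing Koopman-based designs use bilinear surrogates [6] or operator Riccati equations [7], [8], and seek a continuous feedback.

There are classical reasons to doubt that the design problem has an exact linear form. A smooth control Lyapunov function yields a stabilizing feedback that is continuous away from the origin [9], and many controllable systems have none [10]. Even when such functions exist, they may form a disconnected set [11]. Time-varying feedback handles driftless systems [12], but the general theory uses nonsmooth functions, discontinuous feedback, and nonlinear Hamilton–Jacobi equations [13]–[16]. Among convex methods, density functions certify convergence from almost every initial state [17], and occupation measures approximate the controllable set from outside [18].

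In this work, the input is excited by white noise (a *dither*), and the unknown is taken to be the *reciprocal* $\zeta=1/w$ of the weighting function. For $\dot x=f(x)+\sum_i u_ig_i(x)$, let $F$ and $G_i$ denote differentiation along $f$ and $g_i$, and fix any dither intensity $\sigma>0$. Our main result (Theorem 2) states that *the deterministic system is asymptotically controllable on an open set $D$ if and only if*
$$F\zeta+\frac{\sigma^2}{2}\sum_iG_i^2\zeta\ \ge\ \zeta$$
*has a smooth positive solution with a pole at the origin that tends to zero at the boundary of $D$ and at infinity.* The feedback $\sigma^2G_i\zeta/\zeta$, added to the dither, then stabilizes the system on all of $D$. The equivalence persists when the drift is chosen by an adversary, so robust stabilization is an exactly convex problem as well. On the way, we show that an arbitrarily small dither suffices for smooth stabilization of every asymptotically controllable system of this form (Theorem 1). We then treat non-affine systems, discrete time, and learning from data.

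The sufficiency of the inequality is an instance of the logarithmic (Doob) transformation behind linearly solvable control [19], [20]. The closest earlier work is that of Leong, Horowitz and Burdick [21], who used this transformation to compute stochastic control Lyapunov functions by convex optimization. Stabilization by artificial noise, with sufficient conditions and designs for nonholonomic systems, is due to Nishimura, Hoshino and coauthors [22], [23]. Random inputs were used in [24] to convexify discrete-time reach-avoid problems. The contribution here is the converse, which to our knowledge is new even without uncertainty: deterministic controllability alone guarantees a smooth solution, on the exact domain and for every dither intensity.

*Notations:* Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, and $B_r$ is the open ball of radius $r$ about the origin. The time-one flow of a vector field $g$ is $\exp(g)$. Throughout, $D\subset\mathbb R^n$ is an open set containing the origin, and $D_*=D\setminus\{0\}$.

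## II. Preliminaries

Consider the system
$$\dot x=f(x,\theta)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\quad \theta\in\Theta, \tag{1}$$
where $g$ has columns $g_1,\dots,g_p$. The parameter $\theta$ may vary with time and represents a disturbance or an uncertain model. A known system corresponds to a singleton $\Theta$.

**Assumption 1.** $\Theta$ is a compact metric space. The drift $f$ is continuous, is locally Lipschitz in $x$ uniformly in $\theta$, and satisfies $f(0,\theta)=0$. The fields $g_i$ are smooth.

### A. Asymptotic Controllability

Let $U\subset\mathbb R^p$ be convex with $0\in U$. Unless specified, $U=\mathbb R^p$. A *strategy* assigns a measurable input $u(\cdot)$ to each measurable signal $\theta(\cdot)$ causally: signals that agree almost everywhere on $[0,t]$ receive inputs that agree almost everywhere on $[0,t]$.

**Definition 1.** A state is *steerable within* an open set $O$ if, for every $\epsilon>0$, there are a time $T$, a compact set $K\subset O$, and a strategy with values in a compact subset of $U$, such that for every $\theta(\cdot)$ the solution from that state reaches $\bar B_\epsilon$ by time $T$ without first leaving $K$. The system is *asymptotically controllable on $D$* if

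- (a) every state in $D$ is steerable within $D$, and
- (b) for every $r>0$, all states close enough to the origin are steerable within $B_r$.

It has the *small control property* if the inputs in (b) can be taken in $U\cap\bar B_r$.

For a known system this is the usual open-loop notion with locally bounded inputs. Indeed, one can concatenate steering maneuvers and insert pauses with $u=0$ near the origin.

### B. Koopman Generator under Input Dither

A *feedback* is a smooth map $\kappa:D_*\to\mathbb R^p$, and a *dither intensity* is a smooth function $\sigma:D_*\to(0,\infty)$. With a standard Wiener process $W$ in $\mathbb R^p$, the input $u=\kappa(x)+\sigma(x)\dot W$ gives the closed loop
$$dx=f(x,\theta_t)\,dt+g(x)\circ dY,\qquad dY=\kappa(x)\,dt+\sigma(x)\,dW. \tag{2}$$
Here $\theta_t$ is any progressively measurable process. The integrated input $Y$ is an Itô process, and it acts on the plant in the Stratonovich sense. If the state reaches the origin, the input is switched off and the state stays there.

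For a smooth function $h$, write
$$F_\theta h=\nabla h\cdot f(\cdot,\theta),\quad G_ih=\nabla h\cdot g_i,\quad Gh=(G_1h,\dots,G_ph),\quad G^2h=\sum_iG_iG_ih .$$

**Definition 2.** The *Koopman generator* with input $u$, and its worst case at zero mean input, are
$$L_\sigma^{\theta,u}h=F_\theta h+u\cdot Gh+\frac{\sigma^2}{2}G^2h,\qquad L_\sigma h=\min_{\theta\in\Theta}L_\sigma^{\theta,0}h .$$

The generator of (2) is $L_\sigma^{\theta,\kappa}$. It obeys the chain rule
$$L_\sigma^{\theta,u}\chi(h)=\chi'(h)L_\sigma^{\theta,u}h+\frac{\sigma^2}{2}\chi''(h)|Gh|^2. \tag{3}$$
A *ramp* with threshold $c>0$ is a smooth convex function that vanishes on $(-\infty,c]$ and is positive on $(c,\infty)$.

**Fact 1.**

- (i) $L_\sigma$ is positively homogeneous, and $L_\sigma(h_1+h_2)\ge L_\sigma h_1+L_\sigma h_2$.
- (ii) If $\chi$ is a ramp with threshold $c$ and $L_\sigma h\ge2h$ wherever $h\ge c$, then $L_\sigma\chi(h)\ge2\chi(h)$.
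- (iii) For every positive continuous function $e$ on an open set, there is a smooth $\tau>0$ on that set with $\tau+|\nabla\tau|+|\nabla^2\tau|\le e$.

Part (i) is immediate. Part (ii) follows from (3) and $s\chi'(s)\ge\chi(s)$. For (iii), sum a locally finite, compactly supported partition of unity with small enough positive coefficients.

### C. Contraction in Weighted Function Spaces

**Definition 3.** A *weighting function on $D$* is a continuous $w:D\to[0,\infty)$ that is smooth on $D_*$, vanishes exactly at the origin, and has compact sublevel sets. The weighted norm is $\|h\|_w=\sup_{D_*}|h|/w$.

The closed-loop counterpart of the decay hypothesis in [1] is
$$L_\sigma^{\theta,\kappa}w\le-w\quad\text{on }D_*,\ \text{ for all }\theta\in\Theta. \tag{4}$$

**Lemma 1.** If (4) holds, then from every $x_0\in D$ the solution of (2) almost surely remains in $D$ and converges to the origin. For every $\delta\in(0,1)$,
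$$\mathbb P\big[\,w(x_t)\le\delta^{-1}e^{-t}w(x_0)\ \text{ for all }t\ge0\,\big]\ge1-\delta .$$
The closed-loop Koopman operator $A_th(x_0)=\mathbb E[h(x_t)]$ satisfies $\|A_th\|_w\le e^{-t}\|h\|_w$ for continuous $h$ with $\|h\|_w<\infty$.

*Proof.* Let $x_0\neq0$. For large $l$, let $T_l$ be the exit time from $\{1/l<w<l\}$, and let $T_\infty=\lim T_l$. By Itô's formula, $e^tw(x_t)$ is a nonnegative local supermartingale on $[0,T_\infty)$, so it has a finite limit as $t\uparrow T_\infty$. If $T_\infty<\infty$, this limit is zero because $w(x_{T_l})\in\{1/l,l\}$, and the state has reached the origin. By Fatou's lemma, $e^tw(x_t)$ is thus a continuous nonnegative supermartingale on $[0,\infty)$. The assertions follow from this and the maximal inequality. ∎

## III. Stabilization by Singular Zubov Functions

### A. Singular Zubov Functions and their Feedback

Condition (4) is bilinear in the unknowns $\kappa$ and $w$. We replace it by the following condition.

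**Definition 4.** A *singular Zubov function* on $D$ is the reciprocal $\zeta=1/w$ of a weighting function on $D$ such that
$$L_\sigma\zeta\ge\zeta\quad\text{on }D_*. \tag{5}$$

For each $x$ and $\theta$, (5) imposes one linear inequality on $\zeta$. The singular Zubov functions on $D$ therefore form a convex cone. To explain the name, take a known system and set $\eta=L_\sigma\zeta/\zeta$. Then $\zeta$ is annihilated by $L_\sigma-\eta$, the generator of the Zubov–Koopman operator with cost $\eta$ under white-noise inputs. The Zubov function of [1], [2] equals $1$ at the origin, whereas $\zeta$ has a pole there.

**Proposition 1.** If $\zeta=1/w$ is a singular Zubov function, then (4) holds with
$$\kappa=\sigma^2\,G\zeta/\zeta. \tag{6}$$

*Proof.* By (3),
$$L_\sigma^{\theta,\kappa}w=-\frac{L_\sigma^{\theta,0}\zeta}{\zeta^2}-\frac{\kappa\cdot G\zeta}{\zeta^2}+\frac{\sigma^2|G\zeta|^2}{\zeta^3}=-\frac{L_\sigma^{\theta,0}\zeta}{\zeta^2}\le-w.\qquad∎$$

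Although (4) refers to a noisy closed loop, it certifies a property of the noiseless system.

**Proposition 2.** If (4) holds for some $\kappa$, $\sigma$ and $w$, then (1) is asymptotically controllable on $D$.

*Proof.* Fix $z\in D_*$. Suppose first that $G_iw(z)\ne0$ or $G_iG_iw(z)<0$ for some $i$. Then $w(\exp(sg_i)z)<w(z)$ for arbitrarily small $s\neq0$ of a suitable sign. Apply the single input $u_i=s/t_0$ for a time $t_0$. As $t_0\to0$, the trajectory converges to this arc of $g_i$, uniformly in $\theta(\cdot)$, by Gronwall's inequality. In the remaining case, (4) gives $\max_\theta F_\theta w(z)<0$, and we apply $u=0$ for a short time.

In both cases, continuous dependence gives a neighborhood of $z$, a constant input, a duration, and a number $\gamma_z>0$ with the following property. From every $x$ in the neighborhood and for every $\theta(\cdot)$, the trajectory stays in $\{w\le2w(x)\}$ and ends in $\{w\le w(x)-\gamma_z\}$.

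Given $x_0\in D$ and $c>0$, cover the compact set $\{c\le w\le w(x_0)\}$ by finitely many such neighborhoods. Repeating the corresponding maneuvers is a strategy that reaches $\{w\le c\}$ in a bounded number of steps, inside $\{w\le2w(x_0)\}$. The sublevel sets of $w$ form a neighborhood basis of the origin, so (a) and (b) follow. ∎

**Example 1.** Brockett's integrator, with $f=0$, $g_1=(1,0,-x_2)$ and $g_2=(0,1,x_1)$, has no continuous time-invariant stabilizing feedback [10]. A noisy stabilizer was found in [22]. To solve (5) on $\mathbb R^3$, let
$$s=x_1^2+x_2^2,\qquad R=\sqrt{s^2+4x_3^2},\qquad c=s/R\in[0,1],\qquad v=R-s/2 .$$
Differentiation gives $|Gv|^2=s(5-4c)$ and $G^2v=8c-2$. With $\sigma^2=v/4$ and $\zeta=v^{-4}$, (3) yields
$$L_\sigma\zeta=\frac Rv\big(1+8c(1-c)\big)\zeta\ge\zeta .$$
Formula (6) gives the input $u=-Gv+\frac12\sqrt v\,\dot W$, under which $\mathbb E[v(x_t)^4]\le e^{-t}v(x_0)^4$. Both coefficients extend continuously by zero to the origin.

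### B. Smooth Stabilization with a Small Dither

We now turn to the converse. The first step is a nonsmooth certificate, built by the extremal aiming idea of Krasovskii and Subbotin [25]. It plays the role of the semiconcave control Lyapunov function of [15].

**Lemma 2.** Suppose that (1) is asymptotically controllable on $D$ with inputs in $U$. Then there is a continuous $\Phi:D_*\to(0,\infty)$ that tends to infinity at the origin, for which $\{\Phi\ge c\}\cup\{0\}$ is compact for every $c>0$, and which has the following property at each $x\in D_*$.

> (T) There are a smooth $\phi\le\Phi$ with $\phi(x)=\Phi(x)$, and $u_x\in U$, such that $F_\theta\phi(x)+u_x\cdot G\phi(x)\ge3\phi(x)$ for all $\theta$.

Under the small control property, $u_x\to0$ as $x\to0$.

*Proof.* *Step 1: one strategy.* Let $x_0$ be steerable within $O$ and let $0<\epsilon<|x_0|$. Take $T$, $K$ and a strategy from Definition 1, with values in a compact convex set $U_0\subset U$. Let $E$ be the closure of the set of pairs $(t,x(t))$ that occur, for some $\theta(\cdot)$, up to the first arrival in $\bar B_\epsilon$. It is a compact subset of $[0,T]\times(K\setminus B_\epsilon)$.

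We claim that if $(t,\xi)\in E$, $|\xi|>\epsilon$ and $\theta_0\in\Theta$, then for all small $s>0$ there is $u_s\in U_0$ with
$$\big(t+s,\ \xi+s\,[f(\xi,\theta_0)+g(\xi)u_s]+O(s^2)\big)\in E. \tag{7}$$
To see this, approximate $(t,\xi)$ by pairs $(t_l,x_l(t_l))$ and switch the $l$-th signal to the constant $\theta_0$ after time $t_l$. By causality, the trajectory up to $t_l$ is unchanged. Speeds on $K$ are bounded, so for large $l$ the ball $\bar B_\epsilon$ is not reached during a further time independent of $l$. The average input over $[t_l,t_l+s]$ lies in $U_0$, and a subsequence in $l$ gives (7).

Choose $0<r<\min\{\epsilon,\operatorname{dist}(K,\mathbb R^n\setminus O)\}$. Let $\ell$ be a Lipschitz constant of $f(\cdot,\theta)+g(\cdot)u$ on $K+\bar B_r$, valid for all $\theta$ and all $u\in U_0$. Define
$$\phi_{t,\xi}(x)=e^{3t}\big(r^2e^{-2\ell T}-e^{-2\ell t}|x-\xi|^2\big),\qquad b(x)=\max\Big\{0,\max_{(t,\xi)\in E}\phi_{t,\xi}(x)\Big\}.$$
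Since $\phi_{t,\xi}(x)>0$ forces $|x-\xi|<r$, the continuous function $b$ has compact support in $O\setminus\{0\}$. Also $b(x_0)>0$.

Suppose that $b(x)>0$ and $|x|\ge2\epsilon$, and let $\phi=\phi_{t,\xi}$ attain the maximum at $x$. Then $|\xi|>\epsilon$. Choose $\theta_0$ to minimize $F_\theta\phi(x)$, and let $u$ be a limit point of $u_s$ in (7) as $s\to0$. At $x$ we have
$$\partial_t\phi=3\phi+\ell|\nabla\phi||x-\xi|,\qquad \nabla_\xi\phi=-\nabla\phi .$$
Maximality and (7) therefore give
$$\nabla\phi(x)\cdot[f(\xi,\theta_0)+g(\xi)u]\ge3\phi(x)+\ell|\nabla\phi(x)||x-\xi| .$$
Replacing $\xi$ by $x$ in the bracket costs at most the last term. Hence $b$ satisfies (T) at $x$, with an input in $U_0$.

*Step 2: all strategies.* Fix $\bar B_{r_0}\subset D$ and set
$$C_0=D\setminus B_{r_0},\qquad C_j=\{2^{-j}r_0\le|x|\le2^{1-j}r_0\}\quad(j\ge1).$$
By Definition 1, there are open sets $O_j\subset D$, shrinking to the origin as $j\to\infty$, such that each point of $C_j$ is steerable within $O_j$. Under the small control property, the inputs used for $C_j$ can be taken to tend to zero as well.

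Apply Step 1 at the points of $C_j$, with $O=O_j$ and $\epsilon=2^{-j-1}r_0$. For $j\ge1$, a maximum $\Phi_j$ of finitely many of the resulting functions is positive on $C_j$. For $j=0$, take the maximum of countably many, scaled so that their suprema tend to zero. Each $\Phi_j$ is bounded and continuous, its positive superlevel sets are compact in $D_*$, and it satisfies (T) wherever $\Phi_j(x)>0$ and $|x|\ge2^{-j}r_0$.

Rescale $\Phi_1,\Phi_2,\dots$ in turn so that $\Phi_j>j+\max_{i<j}\sup\Phi_i$ on $C_j$, and let $\Phi=\max_j\Phi_j$. This maximum is locally finite on $D_*$. On $C_j$ it is attained at an index $i\ge j$, so (T) holds there. The other assertions follow from the construction. ∎

Smoothing $\Phi$ is where a deterministic construction can fail. Where two pieces of $\Phi$ meet, they may call for opposite inputs, whose average achieves nothing. But their derivatives along the input fields then differ, so the smoothed maximum is strongly convex in those directions. The dither turns this convexity into progress.

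**Theorem 1.** Suppose that (1) is asymptotically controllable on $D$ with inputs in $U$. Then there is a continuous $\bar\sigma>0$ on $D_*$ such that, for every dither intensity $\sigma\le\bar\sigma$, (4) holds for some weighting function $w$ on $D$ and some feedback $\kappa$ with values in $U$. Under the small control property, $\kappa(x)\to0$ as $x\to0$.

*Proof.* We use a regularized maximum, as in Richberg's smoothing of plurisubharmonic functions [26].

*Step 1: local pieces.* For $z\in D_*$, take $\phi$ and $u_z$ from (T). Let $N_z$ be a closed ball about $z$ of radius $r\le\frac12\min\{1,\operatorname{dist}(z,\partial D_*)\}$, and put
$$\varphi_z(x)=\log\phi(x)+\epsilon\,(1-2|x-z|^2/r^2).$$
Choosing first $r$ and then $\epsilon\in(0,1]$ small, we obtain
$$F_\theta\varphi_z+u_z\cdot G\varphi_z\ge2\quad\text{on }N_z,\ \text{ for all }\theta. \tag{8}$$
Moreover, $\varphi_z>\log\Phi$ near $z$, $\varphi_z<\log\Phi$ on $\partial N_z$, and $\varphi_z\le\log\Phi+1$ on $N_z$.

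Select centers $z_j$, with no accumulation point in $D_*$, such that the sets $\{x\in N_{z_j}:\varphi_{z_j}>\log\Phi\}$ cover $D_*$. Write $N_j,\varphi_j,u_j$ for the corresponding objects, and set $\varphi_j=-\infty$ outside $N_j$. The bound on the radii makes the family $N_j$ locally finite. The function $M=\max_j\varphi_j$ satisfies $\log\Phi<M\le\log\Phi+1$. It is continuous, because no $\varphi_j$ is maximal near $\partial N_j$.

Choose $\bar\sigma$ so that
$$\bar\sigma^2\big(|G^2\varphi_j|+(|G\varphi_j|+1)^2\big)\le1\quad\text{on }N_j,\ \text{ for all }j. \tag{9}$$
Given $\sigma\le\bar\sigma$, Fact 1(iii) provides a smooth $\tau$ with $0<\tau<M-\log\Phi$, $|G\tau|\le1$, and
$$|L_\sigma^{\theta,u_j}\tau|+\frac{\tau|u_j|^2}{2\sigma^2}\le\frac12\quad\text{on }N_j,\ \text{ for all }j,\theta. \tag{10}$$

*Step 2: smoothing.* Let $\rho$ vanish on $[-\infty,-1]$ and satisfy $\rho'(s)=c\,e^{s-1/(1+s)}$ for $s>-1$, with $c$ chosen so that $\rho(0)=1$. Then $\rho$ is smooth and $\rho''\ge\rho'\ge0$. Define $\Psi(x)$ by
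$$\sum_j\rho(s_j)=1,\qquad s_j=\frac{\varphi_j-\Psi}{\tau}. \tag{11}$$
The solution is unique and satisfies $M\le\Psi<M+\tau$. The $j$-th term vanishes near $\partial N_j$, so $\Psi$ is smooth by the implicit function theorem. Set
$$\pi_j=\frac{\rho'(s_j)}{\sum_l\rho'(s_l)},\qquad \kappa=\sum_j\pi_ju_j,\qquad w=e^{-\Psi},\quad w(0)=0 .$$
Since $\log\Phi<\Psi<\log\Phi+2$, $w$ is a weighting function. The map $\kappa$ is smooth and takes values in $U$. Under the small control property it tends to zero at the origin, because $x\in N_j$ implies $|z_j|\le2|x|$.

*Step 3: the estimate.* The sums below run over the indices with $\pi_j>0$, for which $|s_j|\le1$. Differentiating (11) once and twice gives
$$\sum_j\pi_j\nabla s_j=0,\qquad \sum_j\pi_jG^2s_j\le-\sum_j\pi_j|Gs_j|^2. \tag{12}$$
The generator is affine in the input, and $\Psi=\varphi_j-\tau s_j$ for each $j$. Hence
$$L_\sigma^{\theta,\kappa}\Psi=\sum_j\pi_j\Big[L_\sigma^{\theta,u_j}\varphi_j-s_jL_\sigma^{\theta,u_j}\tau-\sigma^2G\tau\cdot Gs_j-\tau L_\sigma^{\theta,u_j}s_j\Big].$$
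By (12), the third term sums to zero, and the last term contributes at least
$$\tau\sum_j\pi_j\Big(\frac{\sigma^2}{2}|Gs_j|^2-u_j\cdot Gs_j\Big)\ge-\sum_j\pi_j\frac{\tau|u_j|^2}{2\sigma^2}.$$
Also by (12), $G\Psi=\sum_j\pi_j(G\varphi_j-s_jG\tau)$, so $|G\Psi|^2\le\sum_j\pi_j(|G\varphi_j|+1)^2$. Combining these bounds with (8)–(10), we obtain
$$-\frac{L_\sigma^{\theta,\kappa}w}{w}=L_\sigma^{\theta,\kappa}\Psi-\frac{\sigma^2}{2}|G\Psi|^2\ge2-\frac12-\frac12=1.\qquad∎$$

### C. Exactness of the Linear Inequality

The threshold $\bar\sigma$ in Theorem 1 depends on the very strategies that one wants to find. For (5) to be an exact test, it must be solvable with an intensity fixed beforehand. The next lemma absorbs any excess noise by averaging over short flows of the input fields. Rotational symmetry of the average removes the effect of their Lie brackets, as it does in the proof of the Stroock–Varadhan support theorem [27].

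**Lemma 3.** Suppose that (4) holds for $w$ and $\kappa$ with intensity $\sigma_0$, and let $\sigma>\sigma_0$ be another intensity. For any $0<a<b$, there is a smooth $h\ge0$, supported in $\{a/3\le w\le3b\}$ and positive on $\{a\le w\le b\}$, such that $L_\sigma h\ge2h$ on $D_*\setminus\{a/3\le w\le a/2\}$.

*Proof.* Let $Q=\{a/4\le w\le4b\}$. For $x$ near $Q$ and small $z\in\mathbb R^p$, define
$$v(x,z)=w\Big(\exp\Big(-\sum_iz_ig_i\Big)x\Big),\qquad \hat G_i=G_i+\partial_{z_i}.$$
The expansion $v=w-\sum_iz_iG_iw+\frac12\sum_{i,j}z_iz_jG_iG_jw+O(|z|^3)$ shows that
$$v=w,\qquad\nabla_zv=-Gw,\qquad\hat G_i\hat G_iv=0\qquad\text{at }z=0. \tag{13}$$
Furthermore, $v\big(\exp(s\sum_iz_ig_i)x,\,(1+s)z\big)$ does not depend on $s$. Differentiating at $s=0$ gives the exact identity
$$\sum_iz_i\hat G_iv=0. \tag{14}$$

Put $\sigma_1^2=\sigma^2-\sigma_0^2>0$, and define on functions of $(x,z)$ the operator
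$$\hat L^\theta=F_\theta-\kappa(x)\cdot\nabla_z+\frac{\sigma_0(x)^2}{2}G^2+\frac{\sigma_1(x)^2}{2}\sum_i\hat G_i\hat G_i .$$
By (13), $\hat L^\theta v=L_{\sigma_0}^{\theta,\kappa}w\le-a/4$ on $Q\times\{0\}$. Choose $\delta>0$ so that $\hat L^\theta v\le-a/8$ and $|v-w|\le b/2$ on $Q\times\bar B_\delta$ for all $\theta$. For $N>0$, the chain rule then gives
$$\hat L^\theta e^{-Nv}\ge(Na/8)\,e^{-Nv}.$$

Let $\beta$ be the probability density on $B_\delta$ proportional to $e^{-1/q}$, where $q=\delta^2-|z|^2$. Uniformly for $x\in Q$,
$$\frac{\hat L^\theta\beta}{\beta}=\frac{2\sigma_1^2|z|^2}{q^4}+O(q^{-3})\qquad(q\to0).$$
Thus $\hat L^\theta\beta\ge-C\beta$, with $C$ independent of $N$ and $\theta$.

In $\hat L^\theta(\beta e^{-Nv})$, the only cross term is $-N\sigma_1^2e^{-Nv}\sum_i(\partial_{z_i}\beta)\hat G_iv$. It vanishes by (14), because $\nabla\beta$ is parallel to $z$. Fixing $N\ge8(C+2)/a$, we obtain
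$$\hat L^\theta(\beta e^{-Nv})\ge2\beta e^{-Nv}.$$
Now integrate over $z$. The coefficients of $\hat L^\theta$ do not depend on $z$, so every term containing a $z$-derivative integrates to zero. Therefore
$$H(x)=\int\beta(z)e^{-Nv(x,z)}\,dz\qquad\text{satisfies}\qquad L_\sigma H\ge2H\ \text{ on }Q .$$

Within $Q$, we have $H\ge e^{-3Nb/2}$ where $w\le b$, and $H\le e^{-5Nb/2}$ where $w\ge3b$. Let $\chi$ be a ramp with threshold $e^{-2Nb}$. Let $\omega\ge0$ be smooth, equal to $0$ on $[0,a/3]$ and to $1$ on $[a/2,\infty)$. By Fact 1(ii), the function $h=\omega(w)\chi(H)$, extended by zero outside $Q$, has the required properties. ∎

**Theorem 2.** Under Assumption 1, for every open set $D\ni0$ and every dither intensity $\sigma$ on $D_*$, the following are equivalent.

1. The system (1) is asymptotically controllable on $D$.
2. There is a singular Zubov function on $D$.
3. There are a feedback and a weighting function on $D$ satisfying (4).

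In this case the singular Zubov function can be chosen so that its extension by zero is smooth on $\mathbb R^n\setminus\{0\}$, with all derivatives vanishing outside $D$.

*Proof.* Propositions 1 and 2 give $2\Rightarrow3\Rightarrow1$. Assume 1. Apply Theorem 1 with an intensity $\sigma_0<\min\{\sigma,\bar\sigma\}$ to obtain $w$ and $\kappa$, and let $S_j=\{4^{-j}\le w\le4^{1-j}\}$ for $j\ge1$.

For $j\ge1$, let $h_j$ be given by Lemma 3 with $(a,b)=(4^{-j},4^{1-j})$. Let $h_0$ be a sum of the functions given by Lemma 3 with $(a,b)=(1,l)$, $l=2,3,\dots$, with positive coefficients so small that the series and all its derivatives converge uniformly on $\mathbb R^n$. Then $h_0>0$ on $\{w\ge1\}$, and $h_j>0$ on $S_j$ for $j\ge1$. For every $j\ge0$ we have $L_\sigma h_j\ge2h_j$ on $D_*\setminus S_{j+1}$.

Set $c_0=1$ and choose $c_1,c_2,\dots$ in turn so large that
$$c_jh_j\ge j+c_{j-1}\,|L_\sigma h_{j-1}-2h_{j-1}|\quad\text{on the compact set }S_j .$$
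Then $c_jL_\sigma h_j\ge2c_jh_j-c_{j+1}h_{j+1}$ on all of $D_*$. The sum $\zeta=\sum_{j\ge0}c_jh_j$ is locally finite away from the origin, and by Fact 1(i),
$$L_\sigma\zeta\ge\sum_{j\ge0}(2c_jh_j-c_{j+1}h_{j+1})\ge\zeta .$$
The function $\zeta$ is positive on $D_*$ and is at least $j$ on $S_j$. On $\{w>3\}$ it equals $h_0$, which is a limit, uniformly with all derivatives, of functions compactly supported in $D$. Hence $1/\zeta$ is a weighting function, and the last assertion holds. ∎

Theorem 2 answers the question of a specified DoA. The cone also contains every closed-loop Lyapunov function, up to a relabeling of its level sets.

**Proposition 3.** Let $v$ be a weighting function on $D$, and suppose that some feedback satisfies $L_\sigma^{\theta,\kappa}v<0$ on $D_*$ for all $\theta$. Then $\psi(v)$ is a singular Zubov function for some smooth $\psi$ with $\psi'<0$.

*Proof.* By compactness, there are continuous $\mu,\lambda>0$ on $(0,\infty)$ with $L_\sigma^{\theta,\kappa}v\le-2\mu(v)$ and $|\kappa|^2\le2\sigma^2\lambda(v)\mu(v)$. Completing the square gives
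$$-L_\sigma^{\theta,0}v+\frac{\sigma^2}{2}\lambda(v)|Gv|^2\ge\mu(v).$$
By Fact 1(iii), take a smooth $\tau>0$ on $(0,\infty)$ with $\tau(s)\le\min\{s,\mu(s),1/(2\lambda(s))\}$ and $|\tau'|\le1/2$. Let $\psi(s)=\exp(-\int_1^sdr/\tau(r))$, which decreases from $\infty$ to $0$. By (3),
$$L_\sigma^{\theta,0}\psi(v)=\frac{\psi(v)}{\tau(v)}\Big[-L_\sigma^{\theta,0}v+\frac{\sigma^2}{2}\,\frac{1+\tau'(v)}{\tau(v)}|Gv|^2\Big]\ge\psi(v).\qquad∎$$

### D. Extension to Non-Affine and Discrete-Time Systems

Placing an integrator in front of the plant removes the restriction to control-affine systems. It also keeps the white noise inside the controller, so that the plant receives a continuous input that never violates its constraints.

**Corollary 1.** Let $\dot x=f(x,u)$ with $f$ locally Lipschitz and $f(0,0)=0$, and let $U\ni0$ be open and convex. The system is asymptotically controllable on $D$ with inputs in $U$ and the small control property if and only if some weighting function $1/\zeta$ on $D\times U$ satisfies
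$$f\cdot\nabla_x\zeta+\tfrac12\Delta_u\zeta\ge\zeta\quad\text{away from }(0,0).$$
The controller $du=\nabla_u\log\zeta\,dt+dW$ then yields the conclusions of Lemma 1 on $D\times U$.

*Proof.* By Theorem 2 with $\sigma=1$, it suffices to show that the stated property is equivalent to asymptotic controllability of $\dot x=f(x,u)$, $\dot u=\tilde u$ on $D\times U$. The $u$-component of an extended trajectory is an admissible input, which gives one direction. Conversely, any steering input can be approximated in $L^1$ by smooth inputs that start at a given $u_0\in U$, end at $0$, and lie in the convex hull of $u_0$, $0$ and the original compact set of values. The state trajectories converge uniformly. This gives (a) for the extended system, and the small control property gives (b). ∎

Next consider the discrete-time setting of [1], with an input: $x[t+1]=f(x[t],u[t])$. Let $f$ be continuous, let $U$ be a compact metric space, and suppose $f(0,u)=0$ for some $u$. Definition 1 applies with finite input sequences. Fix any probability measure $\nu$ with full support on $U$, and let
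$$\bar Ah(x)=\int_Uh(f(x,u))\,\nu(du)$$
be the Koopman operator under random inputs. Here weighting functions need only be continuous, and $\zeta=1/w$ is taken to be $\infty$ at the origin and $0$ outside $D$.

**Theorem 3.** Fix $\alpha\in(0,1)$. The discrete-time system is asymptotically controllable on $D$ if and only if some weighting function $w=1/\zeta$ on $D$ satisfies $\zeta\le\alpha\bar A\zeta$ on $D_*$. In that case, any input maximizing $\zeta(f(x,u))$ satisfies $w(f(x,u))\le\alpha w(x)$.

*Proof.* A maximum is at least an average, which proves the last assertion and sufficiency.

For necessity, take $C_j$ and $O_j$ as in the proof of Lemma 2. From $x_0\in C_j$, choose a trajectory $x_0,\dots,x_T$ in $O_j$, stopped when it first enters $B_{2^{-j}r_0}$. Working backwards, choose continuous compactly supported functions $b_t\ge0$ with $b_t(x_t)>0$. Take $b_T$ supported in $B_{2^{-j}r_0}$. For $t<T$, take $b_t$ supported in $(O_j\setminus\{0\})\cap\{\bar Ab_{t+1}>0\}$, which is an open neighborhood of $x_t$ because $\nu$ has full support. Scale it so that $b_t\le\frac\alpha2\bar Ab_{t+1}$.

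Sum these inequalities over $t<T$ and over finitely many starting points. For $j=0$, use countably many starting points, scaled for uniform convergence. We obtain bounded continuous $h_j,q_j\ge0$ with
$$h_j\le\tfrac\alpha2\bar A(h_j+q_j),$$
where $h_j$ is positive on $C_j$ and zero outside $O_j$, and $q_j$ is zero outside $B_{2^{-j}r_0}$. Rescale the pairs in turn so that $h_j\ge j+\sum_{i<j}\sup q_i$ on $C_j$. Then $\zeta=\sum_jh_j$, with $\zeta(0)=\infty$, is the reciprocal of a weighting function, and $\sum_jq_j\le\zeta$. Summing over $j$ gives $\zeta\le\alpha\bar A\zeta$ on $D_*$. ∎

The last inequality in Theorem 3 is the hypothesis that [1] takes as prior knowledge. Here it comes out of a linear problem, and the closed loop needs no noise.

## IV. Estimation of the Feedback and DoA

### A. Convex Approximation of the Largest DoA

Let $\Omega$ be a compact set of admissible states with the origin in its interior. Let $\sigma$ be smooth and positive on $\mathbb R^n\setminus\{0\}$ and bounded near the origin. Denote by $D_{\max}$ the union of all open sets $D\subset\operatorname{int}\Omega$ on which (1) is asymptotically controllable. If it is nonempty, then by Definition 1 it is the largest such set.

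**Definition 5.** A *local Zubov function* is a smooth $\zeta_0\ge0$ on $\mathbb R^n\setminus\{0\}$ that vanishes outside a compact subset of $\operatorname{int}\Omega$, tends to infinity at the origin, and satisfies $L_\sigma\zeta_0\ge2\zeta_0$.

Its support can be arbitrarily small. One exists whenever $D_{\max}\neq\emptyset$: apply a ramp to the square of a singular Zubov function. An explicit choice appears in Theorem 5 below.

Fix a local Zubov function $\zeta_0$ and an open ball $B$ about the origin on which $\zeta_0\ge1$. Let $\mathcal V$ be a linear space of smooth functions that approximates every smooth function, with two derivatives, uniformly on $\Omega$. Polynomials and finite Gaussian kernel expansions are examples. Given a nonempty compact set $K\subset\Omega$, consider the convex problem of finding $h\in\mathcal V$ with
$$L_\sigma h>h\ \text{ on }\Omega\setminus B,\qquad h<0\ \text{ on }\partial\Omega,\qquad h>0\ \text{ on }K. \tag{15}$$

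**Theorem 4.** Problem (15) is feasible if and only if $K\subset D_{\max}$. For every solution $h$ and all small $\epsilon>0$, the function $\zeta=\zeta_0+\epsilon h$ is a singular Zubov function on the open set $D=\{0\}\cup\{x\in\Omega\setminus\{0\}:\zeta(x)>0\}$, which contains $K$.

*Proof.* Let $h$ solve (15), and take $\epsilon$ so small that $\epsilon(L_\sigma h-h)\ge-1$ on $B\setminus\{0\}$. On $\Omega\setminus\{0\}$,
$$L_\sigma\zeta\ge2\zeta_0+\epsilon h-\mathbf 1_B\ge\zeta .$$
Since $\zeta<0$ on $\partial\Omega$, the set $D$ is open and $1/\zeta$ is a weighting function on it. Theorem 2 gives $K\subset D\subset D_{\max}$.

Conversely, let $K\subset D_{\max}$. Take the singular Zubov function on $D_{\max}$ from Theorem 2, extended by zero. Modify it in a small ball inside $B$ to obtain a smooth function $\tilde h$ on $\mathbb R^n$ that is positive on $D_{\max}$. For $0<c<\min_K\tilde h$, the function $\tilde h-c$ satisfies (15). These are strict inequalities on compact sets, so they also hold for a close enough approximation from $\mathcal V$. ∎

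Thus every compact subset of the largest achievable DoA is certified by a convex problem in finitely many coefficients, and (6) supplies the controller. Suppose in addition that the system is known, that $f$, $g$ and $\sigma^2$ are polynomial, and that the sets in (15) are finite unions of basic semialgebraic sets, each described with a ball constraint. Putinar's theorem [28] states that a polynomial that is strictly positive on such a basic set has a weighted sum-of-squares representation. Problem (15) then becomes a hierarchy of semidefinite programs, which is feasible at some level exactly when $K\subset D_{\max}$.

### B. Learning in a Weighted RKHS

Suppose now that $g$ is known and the drift $f_*$ is not. The integrator of Corollary 1 moves any unknown dependence on the input into the drift.

Let $k$ be a $C^4$ kernel on $\mathbb R^n$ with $k(0,0)=0$, such as a weighted kernel [1] or a linear–radial kernel [3] with smooth factors. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Bounded sets of $\mathcal H$ are bounded in $C^2$ on compact sets [29, Corollary 4.36].

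**Assumption 2.** $f_*\in\mathcal H^n$ and $\|f_*\|\le\gamma$ for a known $\gamma$. The data are velocities $y_j=f_*(x_j)$ at points $x_1,\dots,x_m\in\Omega$.

The models consistent with the data form the set
$$\Theta_m=\{f\in\mathcal H^n:\ \|f\|\le\gamma,\ f(x_j)=y_j\ \text{ for all }j\le m\}.$$
By weak compactness and the Arzelà–Ascoli theorem, it is compact for $C^1$ convergence on compact sets. Assumption 1 therefore holds with $\Theta=\Theta_m$ and $f(x,\theta)=\theta(x)$.

Let $\hat f$ be the minimum-norm interpolant, and write $\mathbf K=[k(x_i,x_j)]$ and $\mathbf k_x=[k(x_j,x)]$. Members of $\Theta_m$ differ from $\hat f$ by functions that vanish on the sample and are orthogonal to $\hat f$. Hence, as is standard, their values at $x$ fill exactly the closed ball about $\hat f(x)$ of radius
$$\varepsilon_m(x)=\big(\gamma^2-\|\hat f\|^2\big)^{1/2}\big(k(x,x)-\mathbf k_x^\top\mathbf K^\dagger\mathbf k_x\big)^{1/2}.$$
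The weighting of the kernel makes this radius vanish at the origin. Inequality (5) becomes the second-order cone constraint
$$\hat f\cdot\nabla\zeta+\frac{\sigma^2}{2}G^2\zeta-\zeta\ \ge\ \varepsilon_m|\nabla\zeta| . \tag{16}$$

**Theorem 5.** Let Assumption 2 hold.

1. For every sample and every $D$, the reciprocal of some weighting function on $D$ solves (16) on $D_*$ if and only if the system is asymptotically controllable on $D$ under arbitrary switching among the models in $\Theta_m$. For every such solution, the true system with the feedback (6) satisfies the conclusions of Lemma 1.
2. Suppose that $\Omega$ is the closure of its interior, that the sequence $(x_j)$ is dense in $\Omega$, and that the linearization of the true system at the origin is stabilizable. Take $\sigma(x)=|x|^2$, and let $K$ be a compact subset of the set $D_{\max}$ of the true system. Then for all large $m$, the model set $\Theta_m$ admits a local Zubov function $\chi(\exp(c/x^\top Px))$, with a ramp $\chi$, a constant $c>0$ and a positive definite matrix $P$, and (15) is feasible for $\Theta_m$.

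*Proof.* Part 1 is Theorem 2 and Proposition 1 for $\Theta_m$, which contains $f_*$.

For part 2, the sets $\Theta_m$ are nested and compact, and every member of their intersection equals $f_*$ on $\Omega$. Hence
$$\sup_{f\in\Theta_m}\|f-f_*\|_{C^1(\Omega)}\to0. \tag{17}$$
Let $J$ be the Jacobian of $f_*$ at the origin. By stabilizability, there is a positive definite $P$ with
$$J^\top P+PJ-Pg(0)g(0)^\top P=-I .$$
Put $v=x^\top Px$, $c=\|P\|^2$ and $\zeta_1=e^{c/v}$. By (3), and since $c\sigma^2\ge v^2$, each drift $f$ satisfies
$$\frac{L_\sigma^{f,0}\zeta_1}{\zeta_1}\ge\frac{c}{v^2}\Big[-\nabla v\cdot f-\frac{\sigma^2}{2}G^2v+\frac14|Gv|^2\Big].$$
By the Riccati equation, the bracket equals $|x|^2-\nabla v\cdot(f(x)-Jx)+O(|x|^3)$. By (17) and $f(0)=0$, it is at least $|x|^2/2$ on a fixed small ball, for all $f\in\Theta_m$ once $m$ is large. After shrinking the ball, $L_\sigma\zeta_1\ge2\zeta_1$ there. By Fact 1(ii), a ramp with a high enough threshold turns $\zeta_1$ into a local Zubov function, both for the true system and for these $\Theta_m$.

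Theorem 4 now gives a solution $h$ of (15) for the true system. Its inequalities are strict, so by (17) it also solves (15) for $\Theta_m$ when $m$ is large. ∎

The density hypothesis holds almost surely for independent samples from a distribution with support $\Omega$. The estimate on the bracket leaves a margin, so for large $m$ the matrix $P$ may be computed from the learned Jacobian. No Lyapunov function is needed as prior knowledge. Part 1 also holds for any compact model set in the RKHS ball that contains $f_*$, such as one defined by noisy data or snapshot pairs, with (5) in place of the closed form (16).

## V. Conclusions

Asymptotic controllability of a control-affine system on a prescribed domain, with or without an adversarial drift, is equivalent to a linear inequality for the reciprocal of a weighting function. The operator in this inequality is the Koopman generator under white-noise inputs of any fixed intensity. Each solution provides at once a Lyapunov function, a DoA, and a feedback that makes the closed-loop Koopman operator contractive in the weighted norm.

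The results have three limitations. In continuous time, the smooth feedback is guaranteed to work only together with the dither, and its transient bound is probabilistic; by Brockett's theorem the dither cannot be dropped in general. Exactness for a finite sample is relative to switching among the consistent models, so an adaptive controller that gathers more data may do better. Finally, no bound is proved on the degree or sample size needed in Theorems 4 and 5, and $\zeta$ can range over many orders of magnitude. Such bounds, and numerically stable ways of solving (15), remain to be studied.
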